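\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\hat{\mathbf{A}}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Zh}{\hat{\mathbf{Z}}}
\newcommand{\Yh}{\hat{\mathbf{Y}}}
\newcommand{\Mh}{\hat{\mathbf{M}}}
\newcommand{\Ch}{\hat{\mathbf{C}}}
\newcommand{\Lh}{\hat{L}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\rhs}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{Operator Shifting for General Noisy Matrix Systems:\\
A Short Proof via Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the matrix of a linear system is observed with noise, one can often improve
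the computed solution by shrinking the observed inverse. Etter and Ying proved
that, for symmetrically distributed noise and error measured in the residual
norm, the optimal shift factor is nonnegative, and that it vanishes exactly when
the relative noise is almost surely antisymmetric. We give a short proof of this
theorem. For each realization of the noise, the inequality $t-1\geq\log t$ bounds
the relevant quantity below by a difference of two log-determinants. That
difference is odd in the noise, so its mean is zero. The same step identifies the
equality case, and shows that noise symmetry can be weakened to a single scalar
inequality.
\end{abstract}

\noindent\textbf{Key words.} Operator Shifting, Random Matrices, Cayley
Transform, Stein's Loss.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F99, 15A45, 60B20

\section{Introduction}

Many computations end in a linear system
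\begin{equation}
  \A\mathbf{x}=\rhs\,,\qquad \A\in\mathbb{R}^{n\times n}\,,
\end{equation}
whose coefficients have to be measured or sampled. The matrix at hand is then a
random perturbation $\Ah=\A+\Zh$, and a direct solve returns
\begin{equation}
  \hat{\mathbf{x}}=\Ah^{-1}\rhs\,.
\end{equation}
Since inversion is nonlinear, $\hat{\mathbf{x}}$ can be biased even when the
noise $\Zh$ is centered. It is therefore natural to correct $\Ah^{-1}$, and to
ask in which direction the correction should point.

\subsection{Operator Shifting}

Etter and Ying \cite{elliptic,general} correct $\Ah^{-1}$ by subtracting a
multiple of a data-dependent matrix. If the right-hand side is drawn from a
distribution $P$ with nonsingular second moment matrix $\Rm=\E[\rhs\rhs^T]$,
their estimator for general matrices is
\begin{equation}\label{eq:shift}
  \At_\beta^{-1}=\Ah^{-1}-\beta\,\Ah^{-1}\Rm^{-1}\,.
\end{equation}
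The scalar $\beta$ is the \emph{shift factor}. When $\Rm=\id$, a small positive
$\beta$ scales $\Ah^{-1}$ towards zero. The main theorem of \cite{general},
numbered 6.1 there, determines the sign of the best shift factor $\beta^*$.

\begin{theorem}[Informal, Etter and Ying]\label{thm:informal}
If $\Zh$ and $-\Zh$ have the same law, then $\beta^*\geq0$ in the residual norm,
with equality exactly when $\Zh\A^{-1}$ is almost surely antisymmetric.
\end{theorem}

\subsection{Novel Contributions and Paper Overview}

Our contribution is a simpler proof of Theorem~\ref{thm:informal}. The idea is
already visible for $n=1$. If $y$ is the relative noise and $m=1/(1+y)$, then
$\beta^*$ has the sign of $\E[m(m-1)]$, and
\begin{equation}\label{eq:scalar}
  4m(m-1)=\Big(\frac{1-y}{1+y}\Big)^2-1\;\geq\;2\log|1-y|-2\log|1+y|\,.
\end{equation}
The right-hand side is odd in $y$, so it averages to zero. For matrices, the
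square becomes a squared Frobenius norm, the constant $1$ becomes $n$, and the
logarithms become log-determinants.

Section~\ref{sec:related} compares this argument with the original one.
Section~\ref{sec:guarantees} gives the precise statement and a self-contained
proof, for every nonsingular $\Rm$ and including the equality case.
Section~\ref{sec:necessity} examines the hypotheses: it weakens noise symmetry,
and it treats the case in which the unshifted error is infinite.

\section{Related Work}\label{sec:related}

Operator shifting was introduced for positive definite systems in
\cite{elliptic}, by analogy with the shrinkage estimator of James and Stein
\cite{jamesstein}. That theory draws on the convexity of inversion on the
positive definite cone, which is unavailable for general matrices. Tang, Ying and
Zhu \cite{tang} later studied policy evaluation under multinomial noise, where
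they bound a second-order approximation of the optimal factor. Neither work
contains Theorem~\ref{thm:informal}.

The only earlier proof that we know is the one in \cite[Theorem 3.1,
Corollary 3.2 and Theorem 6.1]{general}. From it we keep the relative noise
$\Zh\A^{-1}$ and the routine formula \eqref{eq:beta} for the minimizer of a
quadratic. After that formula, the original proof has three steps:
\begin{enumerate}
  \item It pairs each value $\mathbf{Y}$ of the relative noise with
  $-\mathbf{Y}$, which leads to a trace inequality between the two inverses
  $\mathbf{M}_\pm=(\id\pm\mathbf{Y})^{-1}$.
  \item It introduces the auxiliary square
  $\|\mathbf{M}_+-\mathbf{M}_-^T\|_F^2$, in which just one inverse is
  transposed, and expands it.
  \item It matches the cross terms with the desired ones by proving the trace
  form of the resolvent identity
  $\mathbf{M}_++\mathbf{M}_-=2(\id-\mathbf{Y}^2)^{-1}$.
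\end{enumerate}
That argument is elementary, but one has to find the right square and then verify
that it fits. Our proof uses none of the three steps. It treats one realization
at a time and applies a scalar inequality to the eigenvalues of one Gram matrix.
Symmetry is needed only to see that one real random variable has mean zero.

The ingredients are classical. The map
$\mathbf{Y}\mapsto(\id-\mathbf{Y})(\id+\mathbf{Y})^{-1}$, which sends
antisymmetric matrices to orthogonal ones, is due to Cayley \cite{cayley}. The
inequality $\tr\mathbf{S}-n\geq\log\det\mathbf{S}$ for positive definite
$\mathbf{S}$ says that Stein's loss \cite{jamesstein} is nonnegative, and it is
also the Gaussian case of Gibbs' inequality. Each takes one line to check, and we
do so below. What we believe to be new is their use in this problem.

\section{Theoretical Guarantees}\label{sec:guarantees}

Let $\langle\mathbf{X},\mathbf{W}\rangle=\tr(\mathbf{X}^T\mathbf{W})$ be the
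Frobenius inner product, and write
\begin{equation}
  \Yh\equiv\Zh\A^{-1}=\Ah\A^{-1}-\id\,,\qquad
  \Mh\equiv\A\Ah^{-1}=(\id+\Yh)^{-1}\,.
\end{equation}
The residual error of the estimator \eqref{eq:shift} is
\begin{equation}\label{eq:error}
  \err(\beta)\equiv\E_{\Ah}\E_{\rhs\sim P}
  \big\|\A(\At_\beta^{-1}\rhs-\A^{-1}\rhs)\big\|_2^2
  =\E\big\|(\Mh-\id)\Rm^{1/2}-\beta\,\Mh\Rm^{-1/2}\big\|_F^2\,.
\end{equation}
Under the conditions below, this is a quadratic in $\beta$ with finite
coefficients and a positive leading coefficient. The factors $\Rm^{\pm1/2}$
cancel in the cross term, so its unique minimizer is
\begin{equation}\label{eq:beta}
  \beta^*=\frac{\E\langle\Mh,\Mh-\id\rangle}{\E\|\Mh\Rm^{-1/2}\|_F^2}\,.
\end{equation}

\subsection{Conditions}\label{sec:conditions}

We work under the hypotheses of \cite[Theorem 6.1]{general}.
\begin{enumerate}
  \item \textbf{Invertibility}: The matrices $\A$ and $\Rm$ are invertible, and
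  $\Ah$ is invertible almost surely.
  \item \textbf{Inverse Second Moment}: $\E\|\Ah^{-1}\|_F^2<\infty$, or
  equivalently $\err(0)<\infty$.
  \item \textbf{Noise Symmetry}: $\Zh$ and $-\Zh$ have the same law.
\end{enumerate}
Condition (3) gives $\E[\Ah]=\A$ whenever this mean exists, although we do not
need it to exist. Condition (2) is worded in \cite{general} as the existence of
$\E[\Ah^{-2}]$. Read literally, that wording is weaker for nonsymmetric matrices,
and Section~\ref{sec:moment} covers the literal reading as well.

\subsection{Proof}\label{sec:proof}

\begin{theorem}[Main Theorem, Etter and Ying]\label{thm:main}
Under conditions (1)--(3), the minimizer $\beta^*$ of \eqref{eq:error} is
nonnegative. It is strictly positive if and only if $\Pb(\Yh^T\neq-\Yh)>0$.
\end{theorem}

\begin{proof}
Completing the square in the numerator of \eqref{eq:beta} gives
\begin{equation}\label{eq:cayley}
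  4\langle\Mh,\Mh-\id\rangle=\|\Ch\|_F^2-n\,,\qquad
  \Ch\equiv2\Mh-\id=(\id-\Yh)(\id+\Yh)^{-1}\,.
\end{equation}
Summing $t-1\geq\log t$ over the eigenvalues $t$ of $\Ch^T\Ch$, we obtain
\begin{equation}\label{eq:key}
  \|\Ch\|_F^2-n\;\geq\;
  2\log|\det(\id-\Yh)|-2\log|\det(\id+\Yh)|\;\equiv\;\Lh\,.
\end{equation}
By conditions (1) and (3), $\Lh$ is almost surely finite and has the same law as
$-\Lh$. Its positive part is integrable by \eqref{eq:key} and condition (2), so
$\E\Lh=0$. Hence $\beta^*\geq0$.

Moreover, $\beta^*=0$ if and only if \eqref{eq:key} is almost surely an equality.
Since $t-1=\log t$ only at $t=1$, equality in \eqref{eq:key} means that
$\Ch^T\Ch=\id$, and
\begin{equation}\label{eq:equality}
  \Ch^T\Ch=\id
  \iff(\id-\Yh)^T(\id-\Yh)=(\id+\Yh)^T(\id+\Yh)
  \iff\Yh^T=-\Yh\,.
\end{equation}
This proves the second claim.
\end{proof}

We remark that the gap in \eqref{eq:key} has a statistical meaning. Fix the
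noise, and let $\mathbf{g}$ be a standard Gaussian vector. By the usual formula
for Gaussians, the gap is twice the relative entropy of the law of
$(\A+\Zh)^{-1}\mathbf{g}$ with respect to that of $(\A-\Zh)^{-1}\mathbf{g}$. Thus
shifting helps exactly when, with positive probability, reversing the noise
changes the distribution of this solution.

\section{The Necessity of Conditions}\label{sec:necessity}

Both the symmetry condition and the moment condition can be relaxed without
changing the conclusion.

\subsection{A Scalar Condition Allows for Nonsymmetric Noise}

An example in \cite[Section 4.2]{general} shows that mean-zero noise alone does
not force $\beta^*\geq0$. Our proof, however, sees the symmetry only through
$\E\Lh$. With the convention $\log0=-\infty$, inequality \eqref{eq:key} holds
under condition (1) alone, and condition (2) then makes $\E\Lh$ well defined in
$[-\infty,\infty)$.

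\begin{corollary}\label{cor:det}
Theorem~\ref{thm:main} remains true if condition (3) is replaced by
\begin{equation}\label{eq:det}
  \E\log\frac{|\det(\A-\Zh)|}{|\det(\A+\Zh)|}\geq0\,.
\end{equation}
\end{corollary}

\begin{proof}
The hypothesis says that $\E\Lh\geq0$. Hence
$\E\|\Ch\|_F^2-n\geq\E\Lh\geq0$, and so $\beta^*\geq0$. If $\beta^*=0$, then
\eqref{eq:key} is almost surely an equality, and \eqref{eq:equality} gives
$\Yh^T=-\Yh$ almost surely. Conversely, if $\Yh^T=-\Yh$ almost surely, then
$\|\Ch\|_F^2=n$ by \eqref{eq:equality}, and $\beta^*=0$.
\end{proof}

For example, the two determinants in \eqref{eq:det} agree when $\A$ is upper
triangular and $\Zh$ is strictly upper triangular. They also agree when $\A$ is
block diagonal with two blocks and $\Zh$ vanishes on those blocks, since
conjugation by $\operatorname{diag}(\id,-\id)$ then takes $\A+\Zh$ to $\A-\Zh$.
In both cases the noise may be skewed, or even biased.

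\subsection{The Moment Condition}\label{sec:moment}

To speak of an optimal shift factor, one needs the error to be finite for some
$\beta$. No more than this is required.

\begin{corollary}\label{cor:moment}
Theorem~\ref{thm:main} remains true if condition (2) is replaced by the
assumption that $\err(\beta)<\infty$ for at least one $\beta$.
\end{corollary}

\begin{proof}
We may assume that condition (2) fails, so that $\E\|\Mh\|_F^2=\infty$. Then
\[
  \err(\beta)=\E\big\|\Mh(\Rm-\beta\id)\Rm^{-1/2}-\Rm^{1/2}\big\|_F^2
\]
is infinite whenever $\Rm-\beta\id$ is invertible. The set on which $\err$ is
finite is nonempty and convex, so it consists of a single eigenvalue of $\Rm$.
Hence $\beta^*>0$. We also have $\Pb(\Yh^T\neq-\Yh)>0$, since otherwise $\Ch$
would be almost surely orthogonal by \eqref{eq:equality}, and $\Mh=(\Ch+\id)/2$
would be bounded.
\end{proof}

This proves the theorem under the literal hypothesis that $\E[\Ah^{-2}]$ exists,
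in every case where the optimal shift factor is defined. The literal hypothesis
does not by itself ensure that it is defined. Take $n=2$, $\A=\id$ and
$\Rm=\operatorname{diag}(1,2)$, and let $s$ be a symmetric random variable with
$\E|s|<\infty$ and $\E s^2=\infty$. Let $\Zh$ be
$s\,\mathbf{e}_1\mathbf{e}_2^T$ or $s\,\mathbf{e}_2\mathbf{e}_1^T$ according to
an independent fair coin. Then $\Ah^{-2}=\id-2\Zh$ is integrable. But
$\Mh=\id-\Zh$, so a finite error would require both rows of $\Rm-\beta\id$ to
vanish, which is impossible.

\section{Conclusion}

The main theorem of Etter and Ying follows from $t-1\geq\log t$, applied to the
squared singular values of the Cayley transform of the relative noise.
Antisymmetric relative noise is exceptional because it is precisely the case in
which this transform is orthogonal. The proof also replaces noise symmetry by the
determinant condition \eqref{eq:det}. It would be useful to know which sampling
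models satisfy that condition, particularly among the multinomial models that
arise in policy evaluation.

\begin{thebibliography}{9}

\bibitem{cayley}
{\sc A.~Cayley}, {\em Sur quelques propri\'et\'es des d\'eterminants gauches},
J. Reine Angew. Math., 32 (1846), pp.~119--123.

\bibitem{elliptic}
{\sc P.~A. Etter and L.~Ying}, {\em Operator shifting for noisy elliptic
systems}, arXiv:2010.09656 (2020).

\bibitem{general}
{\sc P.~A. Etter and L.~Ying}, {\em Operator shifting for general noisy matrix
systems}, arXiv:2104.11294 (2021).

\bibitem{jamesstein}
{\sc W.~James and C.~Stein}, {\em Estimation with quadratic loss}, in Proceedings
of the Fourth Berkeley Symposium on Mathematical Statistics and Probability,
vol.~1, 1961, pp.~361--379.

\bibitem{tang}
{\sc X.~Tang, L.~Ying, and Y.~Zhu}, {\em Operator shifting for model-based policy
evaluation}, arXiv:2110.12658 (2021).

\end{thebibliography}

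\end{document}
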